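# Width Complexity of Uniform Gaussian Approximation for Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a random two-layer network of width $n$, with a polynomial activation of degree $p\ge3$, can be coupled with its Gaussian process limit in the supremum norm on the unit sphere of $\mathbb R^d$. Eldan, Mikulincer and Schramm (2021) showed that width $d^{2.5p-1.5}$ suffices for monomial activations, and asked for the correct rates. We prove that the critical width is $d^{p-1}$, up to logarithmic factors. Below it, the optimal error is $\Theta(d^{p/2}/\sqrt n)$. Above it, the optimal error is $\Theta(d^{(p+1)/2}/n)$, with an additional $\Theta(n^{-1/2})$ exactly when the even part of the activation is a nonzero constant. The error thus falls from order $\sqrt d$ to below $d^{(3-p)/2}$ within a polylogarithmic range of widths. The main ingredient is a bound on the tensor spectral norm of the difference between the score of the network's coefficient tensors and the Gaussian score.

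## 1 Introduction

Gaussian processes are the standard surrogate for wide neural networks. A network with independent random weights converges to such a process as its width grows (Neal, 1996), and the limit is much easier to analyze than the network. Many quantities of interest, such as the maximum of the network or the geometry of its near-maximizers, depend on all inputs at once. To transfer these quantities from the limit to a finite network, we need the two random functions to be uniformly close.

Inputs are typically high dimensional, so the relevant question is how the width must grow with the dimension. For polynomial activations, Eldan, Mikulincer and Schramm (2021) gave the first bounds. They conjectured that their general bound is not tight, and asked for the correct rates in degree greater than two (their Remark 5).

In this paper, we answer this question with matching upper and lower bounds. A polynomial network is described by a few overcomplete random tensors, and its supremum norm is controlled by their spectral norms. We show that these tensors can be coupled with Gaussian tensors in spectral norm as soon as the number $nd$ of weights exceeds the number $\Theta(d^p)$ of tensor entries by a polylogarithmic factor.

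### 1.1 Summary of results

Let $\sigma$ be a polynomial of degree $p\ge3$, and consider the network
$$f(x)=\frac1{\sqrt n}\sum_{i=1}^n s_i\,\sigma(\langle w_i,x\rangle),\qquad x\in\mathcal S^{d-1},$$
where the weights $w_i\sim\mathcal N(0,I_d)$ and the uniform signs $s_i\in\{\pm1\}$ are independent. Let $g$ be the centered Gaussian process with the same covariance. We study
$$\Delta(n,d):=\inf\ \mathbb E\sup_{x\in\mathcal S^{d-1}}|f(x)-g(x)|,$$
where the infimum is over all couplings. This is the model and the metric of Eldan, Mikulincer and Schramm. They proved $\Delta^2=O\big((d^{5p-1/2}/n)^{1/3}\big)$ in general, and $\Delta^2=O(d^{2.5p-1.5}/n)$ for $\sigma(t)=t^p$.

Put $\chi_\sigma=1$ if $\sigma(t)+\sigma(-t)$ is a nonzero constant, and $\chi_\sigma=0$ otherwise. In particular, $\chi_\sigma=0$ for monomials. We prove
$$\Delta(n,d)\asymp\begin{cases}\dfrac{d^{p/2}}{\sqrt n}, & n\le c\,d^{p-1},\\[3mm] \dfrac{d^{(p+1)/2}}{n}+\dfrac{\chi_\sigma}{\sqrt n}, & n\ge C_*\,d^{p-1}(\log d)^\beta,\end{cases}$$
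with constants depending only on $\sigma$. In the first regime the error is at least of order $\sqrt d$, which is the size of $\sup|g|$ itself. Throughout the second regime it tends to zero as $d\to\infty$. For the cubic activation, the sufficient width improves from $d^6$ to $d^2\operatorname{polylog}(d)$.

Our results have two limitations. We do not determine the error inside the polylogarithmic window between the two regimes. We also keep the degree fixed, so non-polynomial activations are not covered.

**Overview of techniques:** We move the coefficient tensors to Gaussian tensors by gradually adding noise. The velocity of this motion is the difference between the score of the current law and the Gaussian score. This difference has Frobenius norm $O(d^p/n)$, a bound that does not vanish when $n\le d^p$. We gain a further factor $d^{(p-1)/2}$ in spectral norm, which is the largest possible ratio between the two norms.

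The proof expands the score difference in cumulants. A Taylor expansion in the contribution of one neuron is of no use here, since that contribution has squared norm of order $d^p/n$. We use Gaussian integration by parts in the weights instead. Each step contracts one tensor index, so the expansion parameter becomes $d^{p-1}/n$.

The expansion contains high derivatives of a test function. We split the neurons into independent groups and let each group absorb one derivative. The score difference then becomes a conditional expectation of tensor networks evaluated at the independent scores of the groups. A covering argument bounds these tensor networks in spectral norm. Since each group is a smaller network of the same kind, the bound can be applied to itself, and a constant number of rounds gives the optimal rate.

### 1.2 Related work

**Functional limit theorems for wide networks:** Klukowski (2022) and Cammarota et al. (2024) improved the rates for shallow networks in metrics based on the $L^2$ norm on the sphere. Supremum norm bounds, which also cover deep networks, were given by Balasubramanian et al. (2024) and Favaro et al. (2025). Wiederhold et al. (2026) lift finite-input bounds to functional convergence. To our knowledge, none of these works identifies the joint dependence on width and dimension in the supremum norm.

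**Central limit theorems for Wishart tensors:** Following Bubeck and Ganguly (2018), Mikulincer (2022) proved Gaussian approximation in Euclidean Wasserstein distance for sums of $n\gg d^{2p-1}$ random tensor powers. Kunisky, Moore and Wein (2024) found the thresholds $d^p$ for odd $p$ and $d^{3p/2}$ for even $p$ for low-degree tests. De and Kunisky (2026) proved that, for Gaussian vectors, these are the thresholds in total variation. For odd $p$ our signs can be absorbed into the weights of the top-degree tensor, so an argument through total variation cannot go below width $d^p$. Our coupling works down to width $d^{p-1}\operatorname{polylog}(d)$.

**Concentration and transport bounds:** The spectral norm of a sum of random rank-one tensors was bounded through covering arguments by Anandkumar, Ge and Janzamin (2014), in low order and up to logarithms. Al-Ghattas, Chen and Sanz-Alonso (2025) gave sharp bounds in every order. Our upper bound for narrow networks is an estimate of this known type; the new work is in the wide regime. Bounding a transport distance by integrating the score along a noising path is due to Otto and Villani (2000), and was combined with Stein's method by Ledoux, Nourdin and Peccati (2015) and Bonis (2020). The iterated integration by parts that produces cumulants is due to Nourdin and Peccati (2010). Distributing derivatives among independent summands is a classical device.

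### 1.3 Notations and tensor preliminaries

The letters $c,C$ denote positive constants that depend only on $\sigma$. In statements that do not involve $\sigma$, they depend only on $p$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$. The Euclidean Wasserstein distances are $\mathcal W_1$ and $\mathcal W_2$.

Let $\mathrm{Sym}^j$ be the space of symmetric tensors of order $j$ on $\mathbb R^d$. The *spectral norm* of $T\in\mathrm{Sym}^j$ is
$$\|T\|:=\sup_{|x|=1}|\langle T,x^{\otimes j}\rangle|=\sup_{|x_1|=\dots=|x_j|=1}|\langle T,x_1\otimes\dots\otimes x_j\rangle|,$$
where the equality is Banach's theorem. We put $\mathcal H_r:=\bigoplus_{j=1}^r\mathrm{Sym}^j$, and write $v_j$ for the degree $j$ component of $v\in\mathcal H_r$. A random vector is *isotropic* if its second moment matrix is the identity.

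## 2 Tensor Form of Random Polynomial Networks

Let $h_j$ be the orthonormal Hermite polynomials, and write $\sigma=\sum_{j=0}^p\hat\sigma_jh_j$. The Hermite tensor $H_j(w)\in\mathrm{Sym}^j$ is defined by $\langle H_j(w),x^{\otimes j}\rangle=h_j(\langle w,x\rangle)$ for unit vectors $x$. For $w\sim\mathcal N(0,I_d)$, the vector $(H_1(w),\dots,H_r(w))$ is centered and isotropic in $\mathcal H_r$.

Define the coefficient tensors
$$W_j:=\frac1{\sqrt n}\sum_{i=1}^ns_iH_j(w_i),\qquad 0\le j\le p,$$
and let $G_j$ be independent standard Gaussian vectors in $\mathrm{Sym}^j$. Then
$$f(x)=\sum_{j=0}^p\hat\sigma_j\langle W_j,x^{\otimes j}\rangle,\qquad g(x)=\sum_{j=0}^p\hat\sigma_j\langle G_j,x^{\otimes j}\rangle.\tag{1}$$
It therefore suffices to couple the $W_j$ with the $G_j$ in spectral norm. The scalar $W_0=n^{-1/2}\sum_is_i$ takes values in a lattice. We treat it separately, by conditioning on the signs.

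## 3 Spectral Norm Bounds for the Score

In this section, $W=(W_1,\dots,W_r)$, and $G=(G_1,\dots,G_r)$ is independent of $W$. If a random vector $V$ has a smooth positive density $u$, its *score* is $\rho=-\nabla\log u(V)$. It is the function of $V$ satisfying $\mathbb E\nabla\varphi(V)=\mathbb E[\rho\,\varphi(V)]$ for all test functions $\varphi$. We call $e:=\rho-V$ the *residual*. It vanishes when $V$ is standard Gaussian.

**Conditions for Theorem 1:**

- Degree: $p\ge3$ and $2\le r\le p$.
- Width: $d\ge4p$ and, for sufficiently large $C_*,\beta$ depending only on $p$,
$$n\ge C_*\,d^{p-1}(\log d)^\beta.\tag{2}$$
- Signs: the $s_i$ are fixed and satisfy $|\sum_is_i|\le m\sqrt n$, where $1\le m\le\log n$.
- Noise: $A$ acts on $\mathrm{Sym}^j$ as a scalar $a_j\in[0,\sqrt{1-n^{-2}}]$, and $B=(\mathrm{Id}-A^2)^{1/2}$.

**Theorem 1 (Score bounds).** *Under these conditions, the residual of $V=AW+BG$ satisfies*
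$$\|e\|_{L^2}\le Cm\,\frac{d^r}{n}.$$
*If $r\ge3$, its top component also satisfies*
$$\mathbb E\|e_r\|\le Cm\,a_r\,\frac{d^{(r+1)/2}}{n}.$$

The proof is in Appendix C.

**Proof ideas:** Under (2), the Jacobian of $W$ with respect to the weights is well conditioned. This bounds the variance of the score in every direction by $O(\log n)$ (Claim 1). That crude bound is enough to expand the residual in cumulants (Claim 2), and the expansion in turn removes the logarithm (Claim 3). Cumulants of order greater than six are negligible in Frobenius norm. For the others, we write each group's score as the group's own sum plus its residual. Terms with no residual are compared with Gaussian tensor networks, and terms with many residuals are small in Frobenius norm. The remaining terms give a recursion that closes after two rounds (Claim 4).

## 4 Coupling Procedure

We condition on the signs and proceed in three steps.

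1. Replace every $W_j$, $1\le j\le p$, by $\sqrt{1-n^{-2}}\,W_j+G_j/n$.
2. For $r=p,p-1,\dots,3$, move the degree $r$ component to $G_r$ along the laws of $\cos\theta\,W_r+\sin\theta\,G_r$.
3. Transport the components of degrees one and two jointly to $(G_1,G_2)$.

The order matters because the spectral norm bound in Theorem 1 concerns only the top component. At stage $r$ the higher components are already independent Gaussians, so degree $r$ is the top one.

**Theorem 2 (Coupling of the coefficient tensors).** *Let $p\ge3$ and $d\ge4p$, let the signs be uniformly random, and assume (2). There is a coupling in which $G=(G_1,\dots,G_p)$ is independent of the signs and*
$$\sum_{j=1}^p\mathbb E\|W_j-G_j\|\le C\,\frac{d^{(p+1)/2}}{n}.$$
*Moreover, $\mathcal W_2\big((W_1,\dots,W_p),G\big)\le Cd^p/n$.*

The proof is in Appendix B.

## 5 Approximating Networks by Gaussian Processes

**Conditions for Theorems 3 and 4:**

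- The activation $\sigma$ is a fixed polynomial of degree $p\ge3$.
- The dimension satisfies $d\ge4p$.

### 5.1 Narrow networks

**Theorem 3 (Below the critical width).** *There is a constant $c_*>0$ such that, for $n\le c_*d^{p-1}$,*
$$c\,\frac{d^{p/2}}{\sqrt n}\le\Delta(n,d)\le C\,\frac{d^{p/2}}{\sqrt n}.$$

In this regime a single neuron produces a peak higher than the maximum of the Gaussian process.

### 5.2 Wide networks

**Theorem 4 (Above the critical width).** *If $n$ satisfies (2), then*
$$c\left(\frac{d^{(p+1)/2}}{n}+\frac{\chi_\sigma}{\sqrt n}\right)\le\Delta(n,d)\le C\left(\frac{d^{(p+1)/2}}{n}+\frac{\chi_\sigma}{\sqrt n}\right).$$

Both theorems are proved in Appendix B.

**Remark 1 (The exceptional activations).** If $\chi_\sigma=1$, the average of $f$ over the sphere lies in a lattice with spacing of order $n^{-1/2}$. Any nonconstant even term in $\sigma$ smooths out this lattice.

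**Remark 2 (Transfer of landscapes).** Up to scaling, $g$ is the Hamiltonian of a mixed spherical spin glass. Under (2), one coupling makes the maxima of $f$ and $g$ agree up to $o(1)$ on all subsets of the sphere simultaneously, although the global maxima are of order $\sqrt d$.

# Appendix

## A Recap of Known Results

**(F1) Gaussian calculus** (Janson, 1997; Nourdin and Peccati, 2012). Let $w$ be a standard Gaussian vector. Let $P$ be a vector-valued polynomial and $u$ a polynomial vector field, both of degree at most $M$.

- For $q\ge2$, $\|P\|_{L^q}\le(q-1)^{M/2}\|P\|_{L^2}$.
- Let $N$ multiply the degree $j$ Hermite component by $j$, and put $P^\circ=P-\mathbb EP$. For smooth $F$ with polynomially bounded derivatives, $\mathbb E[P^\circ F]=\mathbb E\langle\nabla N^{-1}P^\circ,\nabla F\rangle$ componentwise. Also $\|\nabla N^{-1}P^\circ\|_{L^2}\le\|P\|_{L^2}$.
- The divergence $\nabla^*u=\langle w,u\rangle-\operatorname{div}u$ satisfies $\mathbb E[F\,\nabla^*u]=\mathbb E\langle\nabla F,u\rangle$ and $\|\nabla^*u\|_{L^2}\le\sqrt{M+1}\,\|u\|_{L^2}$.

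**(F2) Diagram formula** (Peccati and Taqqu, 2011). Let $T_l\in\mathrm{Sym}^{j_l}$ for $0\le l\le k$. Give vertex $l$ one leg for each index of $T_l$. A *diagram* $\mathcal G$ is a perfect matching of the legs whose multigraph is connected and has no loops. Let $\mathcal G[T_0,\dots,T_k]$ be the full contraction along its edges. The joint cumulant of the variables $\langle T_l,H_{j_l}(w)\rangle$ equals $\prod_l(j_l!)^{-1/2}\sum_{\mathcal G}\mathcal G[T_0,\dots,T_k]$.

**(F3) Gaussian chaos** (Latała, 2006). For a $k$-linear form $M$, independent standard Gaussian vectors $G^1,\dots,G^k$, and $q\ge2$,
$$\|M[G^1,\dots,G^k]\|_{L^q}\le C_k\sum_{\mathcal P}q^{|\mathcal P|/2}\|M\|_{\mathcal P}.$$
The sum is over partitions of $[k]$. The norm $\|M\|_{\mathcal P}$ is the supremum of $\langle M,\bigotimes_{S\in\mathcal P}x_S\rangle$, where $x_S$ is a tensor of unit Frobenius norm on the arguments in $S$.

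**(F4) Heavy-tailed sums** (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). If $Z_1,\dots,Z_n$ are independent and centered, with $\|Z_i\|_{L^t}\le t^{p/2}$ for all $t\ge2$, then $\|\sum_iZ_i\|_{L^q}\le C(\sqrt{qn}+q^{p/2})$ for $q\ge2$.

**(F5) Sample covariance** (Rudelson, 1999, in moment form). If $Z_1,\dots,Z_n\in\mathbb R^D$ are i.i.d. and isotropic, and $q\ge\max(2,\log D)$, then
$$\Big\|\,\big\|\tfrac1n\textstyle\sum_iZ_iZ_i^\top-\mathrm{Id}\big\|_{\rm op}\Big\|_{L^q}\le C(\alpha+\alpha^2),\qquad\alpha=\sqrt{q/n}\,\big\|\max_i|Z_i|\big\|_{L^{2q}}.$$

**(F6) Transport** (Gross, 1975; Talagrand, 1996). If $V$ has residual $e$ and $G$ is standard Gaussian, then $\mathcal W_2(V,G)\le\|e\|_{L^2}$.

We record two consequences. The sphere has a $\frac1{2j}$-net of size at most $(1+4j)^d$, and the maximum of $|\langle T,x^{\otimes j}\rangle|$ on this net is at least $\|T\|/2$. Summing $d$-th moments over the net gives, for a random $T\in\mathrm{Sym}^j$ with $j\le p$,
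$$\mathbb E\|T\|\le C\sup_{|x|=1}\|\langle T,x^{\otimes j}\rangle\|_{L^d}.\tag{3}$$
Next, (F1) and (F4) give, for fixed signs, $I\subseteq[n]$, and $v\in\mathrm{Sym}^j$ with $1\le j\le p$,
$$\Big\|\frac1{\sqrt{|I|}}\sum_{i\in I}s_i\langle v,H_j(w_i)\rangle\Big\|_{L^d}\le C\Big(\sqrt d+\frac{d^{p/2}}{\sqrt{|I|}}\Big)|v|.\tag{4}$$

## B Proof of Approximation Theorems

**Proof of Theorem 2.** Condition on the signs, put $m=\max(1,|W_0|)$, and suppose first that $m\le\log n$. We use the transport distance with cost $\|v-v'\|_*:=\sum_j\|v_j-v'_j\|$. Step 1 of the procedure moves $W$ by at most $Cd^{p/2}/n$ in $L^2$.

Consider stage $r$ of Step 2. The higher components are independent of the others and can be kept equal, so we work in $\mathcal H_r$. Let $V$ be as in Theorem 1, with $a_j=\sqrt{1-n^{-2}}$ for $j<r$ and $a_r=\cos\theta$, where $\arcsin(1/n)\le\theta<\pi/2$. Gaussian integration by parts gives $\mathbb E[G_r\mid V]=\sin\theta\,\rho_r$. Also
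$$\frac{dV_r}{d\theta}=\frac{G_r-\sin\theta\,V_r}{\cos\theta}.$$
Hence, for smooth $\varphi$ that is $1$-Lipschitz for $\|\cdot\|_*$,
$$\Big|\frac d{d\theta}\mathbb E\varphi(V)\Big|=\tan\theta\,\big|\mathbb E\langle\nabla_r\varphi(V),e_r\rangle\big|\le\tan\theta\;\mathbb E\|e_r\|\le Cm\frac{d^{(r+1)/2}}n.$$
By Kantorovich duality, stage $r$ costs at most $Cmd^{(r+1)/2}/n$.

By (F6) and Theorem 1 with $r=2$, Step 3 costs at most $Cmd^2/n$. Since $p\ge3$, the total cost is at most $Cmd^{(p+1)/2}/n$. Similarly, Step 1 followed by (F6) with $r=p$ bounds the conditional $\mathcal W_2$ distance by $Cmd^p/n$.

The event $m>\log n$ has probability at most $2\exp(-\frac12\log^2n)\le n^{-2}$. On this event we use the independent coupling, for which $\mathbb E|W-G|^2\le Cd^p$. Averaging over the signs and using $\mathbb Em^2\le2$ proves both bounds. The conditional law of $G$ is the same for all signs, so $G$ is independent of them. $\square$

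**Proof of Theorem 3.** By (1), (3) and (4),
$$\mathbb E\sup|g|\le C\sqrt d,\qquad\mathbb E\sup|f|\le C\big(\sqrt d+d^{p/2}/\sqrt n\big).$$
This gives the upper bound under any coupling.

For the lower bound, evaluate $f$ at $w_1/|w_1|$. Given $(s_1,w_1)$, the other neurons contribute a centered term. By Jensen's inequality,
$$\mathbb E\sup|f|\ge n^{-1/2}\,\mathbb E|\sigma(|w_1|)|\ge c\,d^{p/2}/\sqrt n.$$
Thus $\Delta\ge cd^{p/2}/\sqrt n-C\sqrt d$, which suffices when $c_*$ is small. $\square$

**Proof of Theorem 4.**

*Upper bound.* Let $g^\circ=g-\hat\sigma_0G_0$. Theorem 2 couples $f$ with $\hat\sigma_0W_0+g^\circ$ at cost $Cd^{(p+1)/2}/n$, with $g^\circ$ independent of $W_0$. If $\hat\sigma_0=0$, we are done.

Otherwise, let $Z$ be an independent standard Gaussian, and let $\varsigma^2\ge c/n$. We claim that
$$\mathcal W_1(\hat\sigma_0W_0+\varsigma Z,\ \hat\sigma_0G_0+\varsigma Z)\le\frac C{n^2}\sum_{i=0}^{n-1}\Big(\varsigma^2+\frac in\Big)^{-3/2}\le\frac C{n\varsigma}.\tag{5}$$
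Replace the signs by Gaussians one at a time. After $i$ replacements, a $1$-Lipschitz test function is convolved with a Gaussian of variance $\varsigma^2+\hat\sigma_0^2i/n$. Its fourth derivative is then at most $C(\varsigma^2+i/n)^{-3/2}$. Signs and Gaussians share their first three moments, so Taylor's formula gives (5).

If $\chi_\sigma=1$, take $\varsigma=n^{-1/2}$ in (5). This gives $\mathcal W_1(W_0,G_0)\le C/\sqrt n$, as required.

If $\chi_\sigma=0$, then $\hat\sigma_j\ne0$ for some even $j\ge2$. Let $\bar g$ be the average of $g^\circ$ over the sphere. By rotation invariance, $\bar g$ is uncorrelated with $g^\circ-\bar g$, and hence independent of it. For independent uniform unit vectors $x,y$,
$$\varsigma^2:=\operatorname{Var}\bar g=\sum_{j\ge1}\hat\sigma_j^2\,\mathbb E\langle x,y\rangle^j\ge c\,d^{-p/2}.$$
Keep $g^\circ-\bar g$ fixed and couple the averages by (5). The additional cost is at most $Cd^{p/4}/n$.

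*Lower bound.* If $\chi_\sigma=1$, the averages of $f$ and $g$ over the sphere are $\hat\sigma_0W_0$ and $\hat\sigma_0G_0$. Since $W_0$ lies in a translate of $2n^{-1/2}\mathbb Z$, we get $\Delta\ge c/\sqrt n$. It remains to prove $\Delta\ge cd^{(p+1)/2}/n$ for every $\sigma$.

Choose $p$ disjoint sets of coordinates, each of size $b=\lfloor d/p\rfloor\ge4$, and put $M=b^{p-1}$. Flatten the corresponding blocks of $\sqrt{p!}\,W_p$ and $\sqrt{p!}\,G_p$ into $b\times M$ matrices $X$ and $X'$. The entries of $X'$ are i.i.d. standard Gaussian. Also $X=n^{-1/2}\sum_is_iu_iz_i^\top$, where $u_i$ is standard Gaussian in $\mathbb R^b$ and $z_i$ is a tensor product of $p-1$ further independent standard Gaussian vectors.

Let $x_1,\dots,x_p$ be unit vectors supported on the respective sets. Averaging over uniform signs $\eta_l$ gives
$$\mathbb E_\eta\Big[\eta_1\cdots\eta_p\,f\Big(p^{-1/2}\sum_l\eta_lx_l\Big)\Big]=\hat\sigma_p\,p!\,p^{-p/2}\langle W_p,x_1\otimes\dots\otimes x_p\rangle,$$
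and the same holds for $g$ and $G_p$. Thus every column of $X-X'$ has norm at most $C\sup|f-g|$, and
$$\Delta\ge c\,M^{-1/2}\,\mathcal W_1(X,X').\tag{6}$$

Consider the statistic $S(X)=|XX^\top-M\,\mathrm{Id}|^2$. Its quadratic part has the same mean under both laws. For its quartic part $Q(X)=\operatorname{tr}(XX^\top)^2$, expanding the sum over neurons gives
$$\mathbb EQ(X)=\tfrac1n\,\mathbb E|u_1|^4|z_1|^4+\big(1-\tfrac1n\big)\mathbb EQ(X').$$
Here $\mathbb EQ(X')=bM(b+M+1)\le b^2M^2/2$, and $b^2M^2\le\mathbb E|u_1|^4|z_1|^4\le3^pb^2M^2$. Therefore
$$\frac{b^2M^2}{2n}\le\mathbb ES(X)-\mathbb ES(X')\le\frac{3^pb^2M^2}n.\tag{7}$$

Put $L=1+S/(b^2M)$. Since $\mathbb ES(X')=b(b+1)M$ and $n\ge M$, the mean of $L$ is at most $C$ under both laws. After absorbing $s_i$ into $u_i$, $L$ is a Gaussian polynomial of bounded degree. By (F1), $\|L\|_{L^4}\le C$ under both laws.

For any two matrices $X,X'$,
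$$|S(X)-S(X')|\le\big(\sqrt{S(X)}+\sqrt{S(X')}\big)\big(\|X\|_{\rm op}+\|X'\|_{\rm op}\big)|X-X'|.$$
We have $\|X\|_{\rm op}^2\le M+\sqrt{S(X)}$ and $b\le\sqrt M$. Hence $\Phi:=S/(8bM)$ satisfies
$$|\Phi(X)-\Phi(X')|\le L^*|X-X'|,\qquad L^*:=\max(L(X),L(X')).$$

For $R\ge1$, let $\Phi_R$ be an $R$-Lipschitz extension of $\Phi$ from $\{L\le R\}$. The function $\Psi=\Phi-\Phi_R$ vanishes on that set, so
$$|\Psi(X)-\Psi(X')|\le2L^*\,\mathbf 1_{\{L^*>R\}}\,|X-X'|\le\frac{2(L^*)^2}R|X-X'|.$$
Theorem 2 gives $\mathcal W_2(X,X')\le Cd^p/n$. By Cauchy–Schwarz under the optimal coupling, $|\mathbb E\Psi(X)-\mathbb E\Psi(X')|\le Cd^p/(Rn)$.

By (7), $\mathbb E\Phi(X)-\mathbb E\Phi(X')\ge cd^p/n$. If $R$ is a large enough constant, $\Phi_R$ retains half of this gap. Hence $\mathcal W_1(X,X')\ge cd^p/n$, and (6) completes the proof. $\square$

## C Proof of Score Bounds

The two bounds of Theorem 1 are the case $I=[n]$ of Claims 3 and 4 below.

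### C.1 Basic definitions and lemmata

We assume the conditions of Theorem 1. Write $\mathcal H=\mathcal H_r$ and $Y=(H_1,\dots,H_r)$, and let $\kappa_k$ be the cumulant tensor of order $k$ of $Y(w)$. Put
$$\ell=\log n,\qquad K=\lceil\ell\rceil,\qquad\delta=\frac{d^{p-1}}n,\qquad\varepsilon=\frac{d^{r/2}}n,\qquad\omega_j=d^{\lfloor(r-j)/2\rfloor}.$$
When $C_*$ is large in terms of $\beta$ and $p$, condition (2) implies that $n$ is large and $\delta\le\ell^{-\beta}$. The exponents in the factors $\ell^C$ below depend only on $p$. We choose $\beta$ larger than all of them, so that $\ell^C\delta$ is as small as needed. Since $r\le p$ and $p\ge3$,
$$\varepsilon\le\delta\,d^{1-r/2},\qquad\varepsilon\sqrt{\omega_j}\le d^{(3r-1)/4}/n\le\delta.\tag{8}$$

**Definition 1 (Groups).** Let $\zeta_1,\dots,\zeta_n$ be standard Gaussian vectors in $\mathcal H$, independent of each other and of the weights. For $I\subseteq[n]$, put
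$$W_I=\frac1{\sqrt{|I|}}\sum_{i\in I}s_iY(w_i),\qquad G_I=\frac1{\sqrt{|I|}}\sum_{i\in I}\zeta_i,\qquad V_I=AW_I+BG_I.$$
The vector $V_I$ is isotropic. Its score and residual are denoted by $\rho_I$ and $e_I$. The set $I$ is *$t$-regular* if $|I|\ge n/6^t$ and $|\sum_{i\in I}s_i|\le m\sqrt{|I|}$.

The set $[n]$ is $0$-regular. For $t\le3$, we split a $t$-regular set into five *parts*, dividing the positive signs and the negative signs each as evenly as possible. The sizes and sign sums of the parts are within $2$ of one fifth of those of $I$. Hence the parts are $(t+1)$-regular.

If $I_1,\dots,I_k$ are disjoint nonempty subsets of $I$, integrating by parts once in each $V_{I_l}$ gives
$$\mathbb E\nabla^k\varphi(V_I)=\prod_{l=1}^k\sqrt{\frac{|I|}{|I_l|}}\ \cdot\ \mathbb E\big[\varphi(V_I)\,\rho_{I_1}\otimes\dots\otimes\rho_{I_k}\big].\tag{9}$$
This also holds conditionally on the neurons outside these subsets.

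**Definition 2 (Inner edges).** Vertex $0$ of a diagram is its *root*. An edge is *inner* if it does not meet the root. We write $\nu$ for the number of inner edges, and $\mu$ for the number of connected components left after deleting the root.

If the vertex degrees are $j_0,\dots,j_k\le r$, then
$$\nu=\tfrac12(j_1+\dots+j_k-j_0)\le r\lfloor k/2\rfloor+\lfloor(r-j_0)/2\rfloor.\tag{10}$$
There are at most $(Ck)^{rk}$ diagrams on $k+1$ vertices, counting all choices of degrees. We regard $\mathcal G[\,\cdot\,,T_1,\dots,T_k]$ as an element of $\mathrm{Sym}^{j_0}$.

**Lemma 1 (Bounds on diagrams).** *Let $T_l\in\mathrm{Sym}^{j_l}$, $l\in[k]$, be independent.*

*(a) If $\mathbb E\langle u,T_l\rangle^2\le\tau_l|u|^2$ for all $u$, then*
$$\mathbb E\,\mathcal G[v,T_1,\dots,T_k]^2\le d^\nu|v|^2\prod_l\tau_l,\qquad\mathbb E\,|\mathcal G[\,\cdot\,,T_1,\dots,T_k]|^2\le d^{j_0+\nu}\prod_l\tau_l.$$

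*(b) If $k\le5$ and $\|\langle u,T_l\rangle\|_{L^d}\le C\sqrt d\,|u|$ for all $u$, then (F3) with $q=d$ holds for the $T_l$, up to a constant. In particular,*
$$\mathbb E\,\|\mathcal G[\,\cdot\,,T_1,\dots,T_k]\|\le C\,d^{(\nu+\mu)/2}.$$

**Proof.** Up to the order of its indices, the form $\mathcal G[v,\cdot,\dots,\cdot]$ is the tensor product of $v$ with $\nu$ identity matrices. Its Frobenius norm is therefore $d^{\nu/2}|v|$. The second moment matrix of $T_1\otimes\dots\otimes T_k$ has norm at most $\prod_l\tau_l$. This proves the first bound in (a), and summing over an orthonormal basis proves the second.

For (b), a standard Gaussian vector satisfies $\|\langle u,G\rangle\|_{L^d}\ge c\sqrt d\,|u|$. Conditioning on all arguments but one, we can therefore replace the $T_l$ by Gaussians one at a time, losing a constant factor in $L^d$ at each step.

Now fix a unit vector $x$, and consider $M=\mathcal G[x^{\otimes j_0},\cdot,\dots,\cdot]$. Let $\mathcal P$ be a partition with $\nu'$ inner edges inside its blocks. Each of these edges takes a partial trace of a test tensor $x_S$, which multiplies its Frobenius norm by at most $\sqrt d$. What remains is a contraction without loops. By repeated Cauchy–Schwarz, it is at most the product of the Frobenius norms. Hence $\|M\|_{\mathcal P}\le d^{\nu'/2}$.

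The other $\nu-\nu'$ inner edges join the blocks into at most $\mu$ components, so $|\mathcal P|\le\mu+\nu-\nu'$. Each term in (F3) is thus at most $d^{(\nu+\mu)/2}$. Applying (3) finishes the proof. $\square$

We also need the Jacobian $J(w):\mathbb R^d\to\mathcal H$ of $Y$. Let $Z=(H_0,\dots,H_{r-1})$, which is isotropic in dimension at most $Cd^{r-1}$. Since $h_j'=\sqrt j\,h_{j-1}$,
$$(J(w)^\top v)_a=\langle Z(w),D_av\rangle,\qquad\sum_{a=1}^d|D_av|^2=\langle v,\Lambda v\rangle.\tag{11}$$
Here $D_av$ is obtained by fixing one index of each $\sqrt j\,v_j$ to be $a$, and $\Lambda$ multiplies $\mathrm{Sym}^j$ by $j$. In particular, $\|J\|_{\rm op}\le\sqrt r\,|Z|$.

**Lemma 2 (Expansion for one neuron).** *For $v\in\mathcal H$ there is a polynomial $\gamma_K(w)\in\mathcal H^{\otimes K}$, linear in $v$, such that for every smooth $\psi$ with bounded derivatives,*
$$\mathbb E[\langle v,Y\rangle\psi(Y)]=\sum_{k=1}^{K-1}\frac1{k!}\big\langle\kappa_{k+1}[v],\mathbb E\nabla^k\psi(Y)\big\rangle+\mathbb E\big\langle\gamma_K,\nabla^K\psi(Y)\big\rangle.$$
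*Moreover, $\|\gamma_K\|_{L^2}\le(CK^rd^{r-1})^{K/2}|v|$.*

**Proof.** Define $\gamma_0=\langle v,Y\rangle$ and $\gamma_{k+1}=\sum_a\partial_aN^{-1}\gamma_k^\circ\otimes\partial_aY$. By (F1),
$$\mathbb E\langle\gamma_k,\nabla^k\psi\rangle=\langle\mathbb E\gamma_k,\mathbb E\nabla^k\psi\rangle+\mathbb E\langle\gamma_{k+1},\nabla^{k+1}\psi\rangle.$$
Iterating gives the expansion with coefficients $\mathbb E\gamma_k$. To identify them, take $\psi(y)=\exp(\mathrm i\langle\xi,y\rangle)$, divide by $\mathbb E\psi(Y)$, and compare Taylor coefficients at $\xi=0$. This shows that the symmetrization of $\mathbb E\gamma_k$ is $\kappa_{k+1}[v]/k!$.

For $k<K$, the polynomial $P=\nabla N^{-1}\gamma_k^\circ$ has degree at most $M=rK$, and $|\gamma_{k+1}|\le\sqrt r\,|Z|\,|P|$. Hölder's inequality and (F1) give
$$\|\gamma_{k+1}\|_{L^2}\le\sqrt r\,\|Z\|_{L^{2M+2}}\|P\|_{L^{2+2/M}}\le C(2M+1)^{r/2}d^{(r-1)/2}\,(1+2/M)^{M/2}\,\|\gamma_k\|_{L^2}.$$
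Since $(1+2/M)^{M/2}\le3$, the bound follows by induction. $\square$

### C.2 Proof of claims

**Claim 1 (Crude bound on the score).** *If $|I|\ge n/\ell^2$, then $\mathbb E\langle v,\rho_I\rangle^2\le C\ell\,|v|^2$ for all $v\in\mathcal H$.*

**Proof.** Let $\mathcal J$ be the Jacobian of $W_I$ with respect to $(w_i)_{i\in I}$, and put $\Gamma=\mathcal J\mathcal J^\top$. Let $\widehat\Sigma=|I|^{-1}\sum_{i\in I}Z(w_i)Z(w_i)^\top$. By (11),
$$\langle v,\Gamma v\rangle=\sum_a\langle D_av,\widehat\Sigma D_av\rangle.$$
Hence $R:=\mathrm{Id}-\Gamma\Lambda^{-1}$ satisfies $\|R\|_{\rm op}\le r\|\widehat\Sigma-\mathrm{Id}\|_{\rm op}$.

By (F1), $\|\max_i|Z(w_i)|\|_{L^{8K}}\le n^{1/(8K)}\|Z\|_{L^{8K}}\le\ell^Cd^{(r-1)/2}$. Thus (F5) gives
$$\big\|\,\|R\|_{\rm op}\big\|_{L^{4K}}\le\ell^C\sqrt\delta\le1/3.\tag{12}$$

Define the following functions of the weights:
$$u=\mathcal J^\top\Lambda^{-1}\sum_{l=0}^{K-1}R^lAv,\qquad y=Bv+B^{-1}AR^KAv.$$
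Then $\mathcal Ju=(\mathrm{Id}-R^K)Av$, so $A\mathcal Ju+By=v$. Integrating by parts in the weights and in $G_I$ gives
$$\mathbb E\langle v,\nabla\varphi(V_I)\rangle=\mathbb E\big[(\nabla^*u+\langle G_I,y\rangle)\,\varphi(V_I)\big].$$
Therefore $\langle v,\rho_I\rangle=\mathbb E[\nabla^*u+\langle G_I,y\rangle\mid V_I]$.

Since $\|\mathcal J\|_{\rm op}^2\le r(1+\|R\|_{\rm op})$, Hölder's inequality and (12) give $\|u\|_{L^2}\le C|v|$. The field $u$ is a polynomial of degree at most $2rK$, so $\|\nabla^*u\|_{L^2}\le C\sqrt\ell\,|v|$ by (F1). Finally, $\|B^{-1}\|_{\rm op}\le n$, so $\|y\|_{L^2}\le(1+n3^{-K})|v|\le2|v|$. $\square$

**Claim 2 (Expansion of the residual).** *Let $I$ be $3$-regular, and let $\rho^1,\dots,\rho^5$ be the scores of its parts. There are random vectors $\Xi_2,\dots,\Xi_K\in\mathcal H$ such that*
$$e_I=-\mathbb E\Big[\sum_{k=2}^K\Xi_k\ \Big|\ V_I\Big].$$
*For $2\le k\le5$, they have the form*
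$$\langle v,\Xi_k\rangle=\lambda_k\,\kappa_{k+1}[Av,A\rho^1,\dots,A\rho^k],\qquad|\lambda_k|\le Cm\,n^{-\lfloor k/2\rfloor}.\tag{13}$$
*For $h\in\{1,2,3\}$ and $v\in\mathrm{Sym}^j$, they satisfy*
$$\sum_{k=2h}^K\|\langle v,\Xi_k\rangle\|_{L^2}\le a_j\,\ell^C\varepsilon^h\sqrt{\omega_j}\,|v|.\tag{14}$$

**Proof.** Expand $\mathbb E[\langle v,V_I\rangle\varphi(V_I)]$ by applying Lemma 2, with $Av$ in place of $v$, to each neuron in $I$. The terms with $k=1$ sum to $\mathbb E\langle A^2v,\nabla\varphi\rangle$. The Gaussian part of $V_I$ contributes $\mathbb E\langle B^2v,\nabla\varphi\rangle$. Together they equal $\mathbb E[\langle v,\rho_I\rangle\varphi]$. Therefore
$$\begin{aligned}-\mathbb E[\langle v,e_I\rangle\varphi(V_I)]={}&\sum_{k=2}^{K-1}\frac{\sum_{i\in I}s_i^{k+1}}{k!\,|I|^{(k+1)/2}}\big\langle A^{\otimes k}\kappa_{k+1}[Av],\mathbb E\nabla^k\varphi(V_I)\big\rangle\\&+\sum_{i\in I}\frac{s_i^{K+1}}{|I|^{(K+1)/2}}\,\mathbb E\big\langle A^{\otimes K}\gamma_K(w_i),\nabla^K\varphi(V_I)\big\rangle.\end{aligned}$$

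We remove the derivatives by (9), so that each term takes the form $\mathbb E[\langle v,\Xi_k\rangle\varphi(V_I)]$.

- For $k\le5$, use the five parts. Regularity gives $|\sum_is_i^{k+1}|\,|I|^{-(k+1)/2}\le m|I|^{-\lfloor k/2\rfloor}$, which proves (13).
- For $6\le k<K$, split $I$ into $K+1$ nearly equal groups and use $k$ of them.
- For the $i$-th term of the last sum, use the $K$ groups that do not contain $i$. The sum over $i$ defines $\Xi_K$.

All groups have size at least $n/\ell^2$, so Claim 1 applies to them. For $2\le k<K$, combine (F2), Lemma 1(a), (10) and the count of diagrams. Since $m\le\ell$ and $k\le3\lfloor k/2\rfloor$,
$$\|\langle v,\Xi_k\rangle\|_{L^2}\le a_j\,(\ell^C\varepsilon)^{\lfloor k/2\rfloor}\sqrt{\omega_j}\,|v|.$$
In the last sum, $\gamma_K(w_i)$ is independent of the scores paired with it. Lemma 2 and the triangle inequality give
$$\|\langle v,\Xi_K\rangle\|_{L^2}\le a_j\sqrt n\,(\ell^C\delta)^{K/2}|v|\le a_j\,n^{-3}|v|\le a_j\,\varepsilon^3|v|.$$
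Summing the geometric series proves (14). $\square$

**Claim 3 (Second moments of the residual).** *If $I$ is $3$-regular, then $\mathbb E\langle v,\rho_I\rangle^2\le C|v|^2$ for all $v\in\mathcal H$. If $I$ is $2$-regular and $v\in\mathrm{Sym}^j$, then*
$$\|\langle v,e_I\rangle\|_{L^2}\le Cm\,\varepsilon\sqrt{\omega_j}\,|v|.\tag{15}$$
*In this case $\|e_I\|_{L^2}\le Cm\,d^r/n$, and*
$$\mathbb E\langle v,e_I\rangle^2\le d^{2-r}\omega_j|v|^2,\qquad\mathbb E|(e_I)_r|^2\le d^2,\qquad\mathbb E|(e_I)_j|^2\le d\quad(j<r).\tag{16}$$

**Proof.** For $3$-regular $I$, (14) with $h=1$ and (8) give $\|\langle v,e_I\rangle\|_{L^2}\le|v|$ on each $\mathrm{Sym}^j$. Since $V_I$ is isotropic, the first statement follows.

If $I$ is $2$-regular, the first statement applies to its parts. By (13), (10) and Lemma 1(a), the terms $k=2,3$ contribute at most $Cm\varepsilon\sqrt{\omega_j}|v|$. By (14) with $h=2$, the other terms contribute at most $\varepsilon\sqrt{\omega_j}|v|$. This proves (15).

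The remaining bounds follow by summing over orthonormal bases. We use $Cm\varepsilon\le d^{1-r/2}$, which follows from (8), and $d^j\omega_j\le d^{r-1}$ for $j<r$. $\square$

**Claim 4 (Spectral norm of the residual).** *Let $r\ge3$, let $I$ be $1$-regular, and let $e^1,\dots,e^5$ be the residuals of its parts. Then*
$$\mathbb E\|(e_I)_r\|\le\frac{Cm\,a_r}n\Big(d^{(r+1)/2}+d^{r/2}\max_l\mathbb E\|e_r^l\|\Big).\tag{17}$$
*Consequently, $\mathbb E\|(e_{[n]})_r\|\le Cm\,a_r\,d^{(r+1)/2}/n$.*

**Proof.** By Claim 2 and Jensen's inequality, it suffices to bound $\sum_k\mathbb E\|(\Xi_k)_r\|$. All diagrams below have a root of degree $r$. The matrix $A$ contributes the factor $a_r$ at the root, and factors at most one elsewhere.

Write the score of part $l$ as $\rho^l=V^l+e^l$. The parts are independent and $2$-regular, so Claim 3 applies to them. By (4), the components of $V^l$ satisfy the hypothesis of Lemma 1(b).

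*Bounding the terms with $k\ge6$.* By (14) with $h=3$, their expected Frobenius norms sum to at most $a_r\ell^Cd^{r/2}\varepsilon^3$. By (8), this is at most
$$a_r\,\frac{d^{(r+1)/2}}n\cdot\ell^C\delta^2d^{(3-r)/2}\le a_r\,\frac{d^{(r+1)/2}}n.$$

*Bounding the terms with $k=4,5$.* The coefficient is at most $Cma_r/n^2$, and $n\ge d^{r-1}$. It therefore suffices to bound the expected spectral norm of each diagram by $Cd^{(3r-1)/2}$. If $\nu\le2r-1$, Lemma 1(a) gives this bound in Frobenius norm.

Otherwise $k=5$, all degrees equal $r$, and $\nu=2r$. Expand each $\rho^l$ as $V^l+e^l$.

- A term with at least one residual has mean squared Frobenius norm at most $d^{3r}d^{2-r}=d^{2r+2}$, by (16) and Lemma 1(a).
- For the term with no residual, note that deleting the root isolates no vertex. Such a vertex would use all $r$ legs of the root and disconnect the diagram. Hence $\mu\le2$, and Lemma 1(b) gives $Cd^{r+1}$.

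Both bounds suffice, since $2r+2\le3r-1$.

*Bounding the terms with $k=2,3$.* The coefficient is at most $Cma_r/n$, and $\nu\le r$. By connectivity, two non-root vertices share at most $r-1$ edges. We again expand each $\rho^l$, and distinguish three cases.

**Case 1 (no residual).** If $\mu=1$, then $\nu+\mu\le r+1$. If $\mu=2$, all inner edges join one pair of vertices, so $\nu\le r-1$. If $\mu=3$, then $\nu=0$. In each case $\nu+\mu\le r+1$, and Lemma 1(b) gives $Cd^{(r+1)/2}$.

**Case 2 (at least two residuals).** By Lemma 1(a) and (10), the mean squared Frobenius norm is at most $d^{r/2}\prod_l\tau_ld^{j_l/2}$. The factor $\tau_ld^{j_l/2}$ is at most $d^{r/2}$ for a component of $V^l$. By (16), it is at most $d^{2-r}d^{r/2}$ for a component of $e^l$. The total is at most $d^{2r}d^{4-2r}=d^4\le d^{r+1}$.

**Case 3 (exactly one residual).** Suppose the residual is at vertex $1$, and condition on it. For a unit vector $x$, let $U_x$ be the tensor obtained by contracting $e^1_{j_1}$ with $x$ along all its edges to the root. Let $\nu_{23}$ be the number of edges between vertices $2$ and $3$, with $\nu_{23}=0$ if $k=2$.

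With $x^{\otimes r}$ at the root, the form in the remaining arguments has Frobenius norm $d^{\nu_{23}/2}|U_x|$. If $k=3$, its norm for the partition $\{\{2\},\{3\}\}$ is at most $|U_x|$. By the first assertion of Lemma 1(b) and by (3), the conditional expectation of the spectral norm is at most
$$C\big(d^{(1+\nu_{23})/2}+d\big)\sup_{|x|=1}|U_x|.$$
There are three possibilities.

- If $\nu_{23}\le r-2$, the prefactor is at most $Cd^{(r-1)/2}$. By (16), $\mathbb E\sup_x|U_x|\le\mathbb E|e^1_{j_1}|\le d$.
- If $\nu_{23}=r-1$ and $j_1<r$, the prefactor is at most $Cd^{r/2}$. By (16), $\mathbb E\sup_x|U_x|\le\sqrt d$.
- If $\nu_{23}=r-1$ and $j_1=r$, the prefactor is again at most $Cd^{r/2}$. Since $\nu\le r$, the tensor $U_x$ has at most one index. Hence $|U_x|\le\|e^1_r\|$.

The first two possibilities give $Cd^{(r+1)/2}$, and the third gives $Cd^{r/2}\,\mathbb E\|e_r^1\|$. This proves (17).

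*Closing the recursion.* For $1$-regular $I$, insert the bound $\mathbb E\|e_r^l\|\le d$ from (16) into (17). This gives
$$\mathbb E\|(e_I)_r\|\le\frac{Cm\,d^{r/2+1}}n\le Cm\,\delta\,d^{(4-r)/2}\le\sqrt d.$$
The parts of $[n]$ are $1$-regular, so they satisfy this improved bound. Inserting it into (17) with $I=[n]$ proves the claim, and with it Theorem 1. $\square$
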